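# STRONG CONVERGENCE OF THE INERTIAL TSENG ALGORITHM FOR SUPERPOSITION OPERATORS: A POROSITY CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the inertial Mann-type Tseng algorithm of Tian and Xu, with the identity as its fixed point mapping, converges in norm without a hybrid projection step. The operator is a monotone Lipschitz superposition operator on $L^2[0,2\pi]$, and the feasible set is defined by two integral equations. If the directions of the weight vector lie in a porous subset of the projective line, the algorithm converges strongly on every solvable problem. Conversely, every closed set that is not porous contains the directions of some weights for which strong convergence fails. It also fails, for a suitable operator, whenever the weights are $C^1$ and their Wronskian is not identically zero.

**Keywords.** Variational inequality; Tseng's method; Superposition operator; Strong convergence; Porous set.

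## 1. Introduction

Throughout, $H$ is the real space $L^2[0,2\pi]$. For a nonempty closed convex set $C\subset H$ and a monotone operator $A$, let $VI(C,A)$ be the set of $p\in C$ such that
$$\langle Ap,x-p\rangle\ge0,\qquad \forall x\in C.$$

Tian and Xu [1] combined Tseng's method [2] with inertial extrapolation [3], the search rule of [4], and a Mann step for a quasi-nonexpansive mapping $U$. They proved weak convergence and obtained strong convergence by adding a hybrid projection step. In both of their infinite-dimensional tests of the hybrid algorithm, $A$ acts pointwise. In particular, their Example 4.5 takes $U=I$ and
$$(Ax)(\omega)=\tfrac12\max\{0,x(\omega)\},\qquad C=\Big\{x:\int(\omega^2+1)x(\omega)\,d\omega\le1\Big\}.$$

In such a problem, different points $\omega$ interact only through the constraints. This suggests a question: *which integral constraints make the hybrid step unnecessary for every pointwise operator?* We study it for $U=I$ and
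$$C=\{x\in H: Bx=b\},\qquad Bx=\int x\,a\,d\omega,\qquad a=(a_1,a_2)\in H\times H.\tag{1.1}$$

General theory does not decide the question. Convex gradient flows converge weakly when a minimizer exists [5], but they need not converge strongly [6], and neither do alternating projections [7]. The closest positive results concern projection methods for the positive cone, which correspond to the single operator $Ax=\min\{x,0\}$. Bauschke and Borwein [8] proved norm convergence for one linear equation, or under a constraint qualification; see also [9]. Battistoni and Miglierina [10] treated, among other cases, homogeneous equations with disjointly supported weights. For two equations, this means that $a(\omega)$ has at most two directions.

We allow all monotone Lipschitz superposition operators and impose no constraint qualification. For a closed set $\Theta$ of lines through the origin, Theorems 3.7 and 3.9 show that the following are equivalent.

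1. The algorithm converges strongly on every solvable problem of this kind in which $a(\omega)$ lies on a line of $\Theta$ for almost every $\omega$.
2. $\Theta$ is porous.

Thus slopes in the middle-thirds Cantor set always give strong convergence, whereas the slopes $1,\frac12,\frac13,\dots$ allow it to fail.

Section 2 collects preliminaries. Section 3 contains the two theorems, Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

We write $x^\pm=\max\{\pm x,0\}$, and $N_C$ for the normal cone. The notation $q\preceq u$ means that $q$ lies between $0$ and $u$ almost everywhere. The symbols $\lesssim$, $K$ and $c$ involve positive constants. Integrals without a specified domain are taken in $\omega$.

**Definition 2.1.** A *superposition operator* is a map $A:H\to H$ of the form $(Ax)(\omega)=\psi(\omega,x(\omega))$, where $\psi$ is measurable in $\omega$ and is nondecreasing and $L$-Lipschitz in its second variable.

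Such an operator is $1/L$-inverse-strongly monotone. It is the gradient of the convex functional
$$\Phi(x)=\int\phi(\omega,x(\omega)),\qquad \phi(\omega,s)=\int_0^s\psi(\omega,s')\,ds'.$$

**Definition 2.2.** A set $\Theta$ in the circle of lines through $0\in\mathbb R^2$ is *porous* if there is $p_0>0$ such that every arc contains a subarc of relative length $p_0$ that misses $\Theta$. The weights *have directions in* $\Theta$ if $\mathbb Ra(\omega)\in\Theta$ for almost every $\omega$ with $a(\omega)\neq0$.

The next lemma is a special case of known properties of porous sets [11].

**Lemma 2.3.** *Let $\Theta$ be closed and porous. There are $\nu\in(0,1)$ and $K$ such that, for every inner product on $\mathbb R^2$ and every $h\in(0,1)$, the unit vectors on the lines of $\Theta$ can be divided into at most $Kh^{-\nu}$ Borel classes of diameter at most $h$.*

*Proof.* The old angle has derivative $c/(1+\lambda\sin^2\varphi)$ with respect to a suitably normalized new angle $\varphi$, where $\lambda\ge0$. Every arc contains a subarc of relative length $1/6$ whose distance from $\varphi=0$ is at least its length. On that subarc the derivative varies by a factor of at most $4$. Hence $\Theta$ is porous with constant $p_0/24$ for every inner product. Now divide arcs repeatedly into $k\ge48/p_0$ equal parts. At each division one part can be discarded, so $\nu=\log(k-1)/\log k$ works. □

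**Lemma 2.4** ([12], [5]). *Let $A$ be a superposition operator with $VI(C,A)\ne\emptyset$. For each $X(0)\in C$, the inclusion*
$$-\dot X\in AX+N_C(X)\tag{2.1}$$
*has a unique Lipschitz solution. It satisfies $\frac{d}{dt}\Phi(X)=-\|\dot X\|^2$ almost everywhere and converges weakly to a point of $VI(C,A)$.*

## 3. Main results

We consider [1, Algorithm 3.1] with $U=I$.

**Algorithm 3.1.** Fix $\gamma>0$, $l,\mu\in(0,1)$, $0\le\alpha_n\le\frac14$ and $0<\beta\le\beta_n\le\frac12$. Given $x_0,x_1\in H$, compute
$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\tau_nAw_n),\\ z_n=y_n-\tau_n(Ay_n-Aw_n),\\ x_{n+1}=(1-\beta_n)w_n+\beta_nz_n,\end{cases}$$
where $\tau_n$ is the largest element of $\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $\tau_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|$.

By [4], $\min\{\gamma,\mu l/L\}\le\tau_n\le\gamma$. We first compare the algorithm with curves. Such comparisons are classical for the proximal point method [13], and the coefficients $c_n$ below are of the kind used in [14].

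**Lemma 3.2.** *Let $A$ be a superposition operator. There are times $0=t_1<t_2<\cdots\to\infty$ with the following property. Let $X:[t_N,\infty)\to C$ be bounded and locally Lipschitz, with*
$$\dot X=V+R,\qquad -V\in AY+N_C(X)\quad\text{a.e.}$$
*Then, for $n\ge N$,*
$$\begin{aligned}\|x_n-X(t_n)\|^2+\sum_{k=N}^{n-1}\|x_{k+1}-w_k\|^2\lesssim{}&\|x_N-X(t_N)\|^2+\|x_N-x_{N-1}\|^2\\&+\int_{t_N}^\infty\big(\|V\|^2+\|X-Y\|^2+D\|R\|\big)dt,\end{aligned}\tag{3.1}$$
*where $D=\sup_{k\le n}\|x_k\|+\sup\|X\|$. The constant depends only on $L,\gamma,l,\mu,\beta$.*

*Proof.* Put $d_n=x_n-x_{n-1}$ and $g_n=w_n-x_{n+1}$. Then $g_n\in\beta_n\tau_n(A+N_C)y_n$ and $d_{n+1}=\alpha_nd_n-g_n$. Let
$$c_n=\sum_{k\ge n}\alpha_n\cdots\alpha_k\le\tfrac13,\qquad \xi_n=x_n+c_nd_n.$$
Since $c_n=\alpha_n(1+c_{n+1})$,
$$\xi_{n+1}-\xi_n=-(1+c_{n+1})g_n,\qquad \xi_n-y_n=w_n-y_n+\alpha_nc_{n+1}d_n.$$
Set $t_{n+1}-t_n=(1+c_{n+1})\beta_n\tau_n$, and let $\xi(t)$ interpolate the $\xi_n$ linearly. On $(t_k,t_{k+1})$ we have $-\dot\xi\in(A+N_C)y_k$. Inverse-strong monotonicity therefore gives
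$$\tfrac12\tfrac{d}{dt}\|\xi-X\|^2\le\tfrac L4\|X-Y\|^2+\langle\dot\xi-V,\xi-y_k\rangle+\|R\|\|\xi-X\|.\tag{3.2}$$

The search rule gives $\|z_k-y_k\|\le\mu\|w_k-y_k\|$. Hence $\|w_k-y_k\|\lesssim\|g_k\|$ and $\langle g_k,w_k-y_k\rangle\ge\|g_k\|^2$. It follows that
$$2\int_{t_k}^{t_{k+1}}\langle\dot\xi,\xi-y_k\rangle dt=\|\xi_{k+1}-y_k\|^2-\|\xi_k-y_k\|^2\le-\tfrac23\|g_k\|^2+\tfrac29\|g_k\|\|d_k\|.$$
Let $G^2=\sum_{k=N}^{n-1}\|g_k\|^2$. Then $(\sum_{k=N}^n\|d_k\|^2)^{1/2}\le\frac43(G+\|d_N\|)$, so the right sides above sum to at most $-\frac13G^2+\|d_N\|^2$. Also, the $L^2(t_N,t_n)$ norm of $\xi-y_k$ is $\lesssim G+\|d_N\|$. Integrating (3.2) and using Young's inequality proves (3.1). □

**Corollary 3.3.** *Let $A$ be a superposition operator with $VI(C,A)\neq\emptyset$. If all solutions of (2.1) converge strongly, then Algorithm 3.1 converges strongly to a point of $VI(C,A)$.*

*Proof.* Take $X=Y\equiv p\in VI(C,A)$ in (3.1). This shows that $\{x_n\}$ is bounded and $g_n\to0$. Hence $d_n\to0$, $x_n-y_n\to0$, and, by convexity, $\Phi(y_n)\to\Phi(p)$.

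Now let $X=Y$ solve (2.1) with $X(t_N)=y_N$. Since $\int\|\dot X\|^2dt\le\Phi(y_N)-\Phi(p)$, the right side of (3.1) tends to $0$ as $N\to\infty$. Each such $X$ converges strongly to a solution, so $\{x_n\}$ is Cauchy and its limit lies in the closed set $VI(C,A)$. □

### 3.1. Strong convergence

Let $C$ be given by (1.1), and let $X$ solve (2.1), with weak limit $p$. Then $Ap\in\operatorname{ran}B^*$. Replace $\psi(\omega,s)$ by $\psi(\omega,p+s)-\psi(\omega,p)$, and redefine $\phi,\Phi$ accordingly. The function $u_t=X(t)-p$ satisfies
$$\dot u=\dot S\cdot a-f,\qquad f=\psi(\omega,u),\qquad Bu=0,\qquad u_t\rightharpoonup0,\tag{3.3}$$
where $S$ is a $C^1$ curve in $\mathbb R^2$ with $S_0=0$. The differential equation also holds pointwise for almost every $\omega$.

We have $0\le\phi(\omega,u)\le uf$ and $\frac12\frac{d}{dt}\|u\|^2=-\langle u,f\rangle$. Thus the nonincreasing function $\Phi(u_t)$ tends to $0$. We may assume it is always positive, since otherwise $u$ is eventually constant. The form of (3.3) is preserved by rescaling, and by changing the signs of $u,a,f$ on a set of points $\omega$.

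Let $I=[s,t]$ and $f_{s,t}=\int_s^tf\,dr$. A *secant* of $I$ is a vector $S_{t'}-S_{s'}$ with $s\le s'\le t'\le t$. Define the functions
$$w_I=\max_{\ell\text{ secant}}|\ell\cdot a|,\qquad \rho_I=\Big(\int_Iuf\,dr\Big)^{1/2}$$
and the numbers
$$\varepsilon(I)=\|\rho_I\|^2=\tfrac12(\|u_s\|^2-\|u_t\|^2),\qquad e(I)=\max_{r,r'\in I}\|u_r-u_{r'}\|^2,\qquad E(I)=e(I)+\varepsilon(I).$$
Two secants with maximal determinant, or a longest one if all are parallel, give
$$w_I\le|\ell_1\cdot a|+|\ell_2\cdot a|.\tag{3.4}$$

Part (i) below is a pointwise form of the observation behind the self-contractedness of gradient curves [15].

**Lemma 3.4.** *For $I=[s,t]$ the following hold.*

(i) *If $\lambda\ge1$ and $\Phi(q)\le\lambda\Phi(u_t)$, then $\int_I\int(qf)^+\le\lambda\varepsilon(I)$.*

(ii) *If $q\preceq u_r$ with $r\ge t$, and $\ell$ is a secant of $I$, then $\int(q\,\ell\cdot a)^+\le\|q\|e(I)^{1/2}+\varepsilon(I)$.*

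(iii) *$\int_I\int|u_tf|\le E(I)$, and $\frac12\|u_t-u_s\|^2\le\langle u_s,f_{s,t}\rangle$.*

(iv) *Pointwise, $u_t^\pm\le|u_s|+\max_{r\in I}(\pm(S_t-S_r)\cdot a)$. If $|u|>\rho_I$ on $[s',t']\subset I$, then $|f_{s',t'}|\le\rho_I$. If $|u_r|>2w_I+4\rho_I$ for some $r\in I$, then $u/u_r>\frac12$ on $I$ and $|u_r|\int_I|f|\le2\rho_I^2$.*

*Proof.* Convexity gives $(qf)^+\le\phi(q)+uf-\phi(u)$. Together with $\Phi(u_t)\le\Phi(u_r)\le\langle u_r,f_r\rangle$ for $r\in I$, this proves (i). Part (ii) follows from (i) and $(S_{t'}-S_{s'})\cdot a=u_{t'}-u_{s'}+f_{s',t'}$.

Since $Bu=0$,
$$\langle u_t,f_{s,t}\rangle=\varepsilon(I)-\tfrac12\|u_t-u_s\|^2,\qquad \langle u_s,f_{s,t}\rangle=\varepsilon(I)+\tfrac12\|u_t-u_s\|^2.$$
These identities, (i), and $|x|=2x^+-x$ prove (iii).

For the first assertion of (iv), integrate (3.3) from the last zero of $u$, or from $s$ if there is none. The second follows from the definition of $\rho_I$. It shows that $|u-u_r|\le w_I+\rho_I$ as long as $|u|>\rho_I$, which gives the third. □

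For $r\in I$, put
$$q_r^I=u_r\,1_{\{|u_r|\le2w_I+4\rho_I\}},\qquad W(I)=\sup_{r\in I}\int|q_r^I|\,w_I.$$

**Lemma 3.5.** *For every $r\in I$ and every secant $\ell$ of $I$,*
$$\int\min\{|u_r|,w_I\}^2+\|q_r^I\|^2+\Big|\int q_r^I\,\ell\cdot a\Big|\lesssim E(I).$$

*Proof.* By (3.4), $w_I$ is at most the sum of $|(S_m-S_r)\cdot a|$ over four times $m\in I$. Each term is at most $|u_m-u_r|+|f_*|$, where $f_*$ is the integral of $f$ between $r$ and $m$. Now $\min\{|u_r|,|f_*|\}^2$ is bounded both by $|u_rf_*|$ and by $4|u_m-u_r|^2+2|u_mf_*|$. Use the first bound if $m\le r$ and the second otherwise. Lemma 3.4(iii) then controls the first term of the lemma, and the second term follows.

Let $\ell=S_{t'}-S_{s'}$ and $q=q_r^I$. Since $Bu_r=0$,
$$-\int q\,\ell\cdot a=\langle u_r,u_{t'}-u_{s'}\rangle-\langle q,u_{t'}-u_{s'}\rangle+\langle u_r-q,f_{s',t'}\rangle.$$
The three terms are $O(E(I))$ by polarization, the bound on $\|q\|$, and Lemma 3.4(iv), respectively. □

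Porosity is used only in the next lemma.

**Lemma 3.6.** *Suppose the weights have directions in a closed porous set $\Theta$. For every $\kappa>0$ there is $K_\kappa$, depending only on $\kappa$ and $\Theta$, such that every interval $I$ satisfies*
$$e(I)\le\kappa\big(W(I)+E(I)\big)+K_\kappa\,\varepsilon(I).$$

*Proof.* Rescale so that $W(I)+E(I)=1$. Fix a small $h>0$, put $\Lambda=\log(1/h)$, and write $q_r=q_r^I$. It suffices to show
$$e(I)^{1/2}\lesssim h^{(1-\nu)/2}\Lambda^3+K_h\,\varepsilon(I)^{1/2}.\tag{3.5}$$

**Step 1. Divide $I$ into runs.** Let $s_0=\min I$, and let $s_j$ be the first time in $I$ at which $\Phi(u_{s_j})=2^{-j}\Phi(u_{s_0})$. These finitely many times divide $I$ into *steps*. On each step, $e\le4\varepsilon$ by Lemma 3.4(i),(iii). Put $g_j^\pm=\max_{i\ge j}u_{s_i}^\pm$. Then
$$-g_j^-\le q\le g_j^+\quad\Longrightarrow\quad\Phi(q)\le2\Phi(u_{s_j}).\tag{3.6}$$

Choose a symmetric convex body $\mathcal K$ containing the secants of $I$ such that $\int|q_{s_j}|\max_{\ell\in\mathcal K}\ell\cdot a\le2$ for all $j$. The norms
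$$\Psi_j(\ell)=\max_{i\ge j}\int|q_{s_i}||\ell\cdot a|+h^2\|\ell\|_{\mathcal K}$$
decrease with $j$ and lie between $h^2\|\cdot\|_{\mathcal K}$ and $3\|\cdot\|_{\mathcal K}$. Whenever the norm halves at some vector, the area of its unit ball grows by an absolute factor. Thus the indices split into $O(\Lambda)$ consecutive *runs*, in each of which the first norm is at most twice the last.

Fix a run with last norm $\Psi$. Choose an inner product with $|\ell|\le\Psi(\ell)\le\sqrt2|\ell|$, and use the dual one for $a$. Then all secants satisfy $|\ell|\le3$, and throughout the run
$$\int|q_{s_j}||a|\lesssim1.\tag{3.7}$$

**Step 2. Divide the run into pieces.** In Steps 2 and 3 we count each point $\omega$ twice. On its two copies, $a,u,f,g_j$ mean $\pm a,\pm u,\pm f,g_j^\pm$.

By Lemma 2.3, the copies with $a\ne0$ fall into $N\lesssim h^{-\nu}$ classes. In class $i$, the vector $a/|a|$ is within $h$ of a fixed unit vector $v_i$. Set $\zeta=h^6$, $M=h^{-4}$ and $c=c_0\Lambda^{-2}$, with $c_0$ small, and define
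$$\chi_j=\min\Big\{1,\frac{g_j}{\zeta|a|}\Big\},\qquad m_j(i)=\int_{\text{class }i}\chi_j|a|^2.$$
These quantities decrease with $j$. Divide the run into maximal *pieces* on which none of the numbers $\min\{m_j(i),M\}+1/M$ drops by a factor greater than $1+c$. There are $n_*\lesssim h^{-\nu}\Lambda^3$ pieces, separated by single steps.

**Step 3. Estimate one piece.** Let $J=[s,t]$ be a piece, and use the subscripts $s,t$ also for its first and last indices. Write $e=e(J)$ and $\varepsilon=\varepsilon(J)$. Let $\mathcal P$ be the convex hull of the secants of $J$, and put $\eta_J=\max_{\mathcal P}|\ell|$ and $\bar w=\max_{\mathcal P}\ell\cdot a$. We claim that
$$e\lesssim\Lambda(h\eta_J+h^3)+K_h\varepsilon.\tag{3.8}$$

Fix $t'\in J$. By Lemma 3.4(iii), we must estimate the integral of $u_sf_{s,t'}$ over the copies with $u_s>0$. Those with $u_s\le24g_t/\zeta$ contribute at most $K_h\varepsilon$, by (3.6) and Lemma 3.4(i).

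Let $D_0$ be the set of remaining copies with $u_s>0$. There $u_t<u_s/2$, so $\int_{D_0}u_s^2\le4e$ and $u_s\le2w_J+4\rho_J$. Moreover,
$$u_sf_{s,t'}\le128\rho_J^2+\tfrac1{128}u_s^2+u_s\bar w.\tag{3.9}$$
Indeed, the first term bounds the contribution until $u$ first reaches $u_s/128$. After that time, (3.3) bounds the integral of $f$ by $u_s/128+\bar w$. If $u_{t'}<0$, one stops at the last zero of $u$, after which $f\le0$.

Where $u_s\ge12|a|$ in $D_0$, we have $u_s\le8\rho_J$ and hence $u_s\bar w\le16\rho_J^2$. It remains to estimate $\int_Du_s\bar w$, where $D=D_0\cap\{u_s<12|a|\}$. On $D$,
$$g_t<\tfrac12\min\{u_s,\zeta|a|\}.\tag{3.10}$$

First fix $\ell\in\mathcal P$, and put $\lambda_i=(\ell\cdot v_i-h\eta_J)^+$. On class $i$,
$$\lambda_i|a|\le(\ell\cdot a)^+\le(\lambda_i+2h\eta_J)|a|.$$
The function $\chi_t\lambda_i|a|$ is nonzero on at most one copy of each $\omega$. With the sign of that copy, it defines an element of $H$ lying between $-3g_t^-/\zeta$ and $3g_t^+/\zeta$. Pair it with $\ell\cdot a$, and use (3.3), (3.6) and Lemma 3.4(i). For $Q=\sum_im_t(i)\lambda_i^2$ this gives $Q\le\sqrt{Qe}+6\varepsilon/\zeta$, so
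$$Q\le e':=e+12\varepsilon/\zeta.$$

Let $Z_i$ and $e_i$ be the integrals of $u_s|a|$ and $u_s^2$ over the part of $D$ in class $i$. Since $u_s=q_s$ on $D$, (3.7) gives $\sum Z_i\lesssim1$. Also $\sum e_i\le4e$.

If $m_t(i)\ge M/2$, then $\lambda_i\lesssim h^2\sqrt{e'}$. For every other class, the choice of pieces gives
$$\Delta_i:=m_s(i)-m_t(i)\le c\big(m_t(i)+1/M\big)\le M.$$
Splitting according to whether $u_s\ge\zeta|a|$, and using (3.10), we obtain $Z_i\le\sqrt{2e_i\Delta_i}+2\zeta\Delta_i$. The Cauchy–Schwarz inequality now yields
$$\begin{aligned}\int_Du_s(\ell\cdot a)^+&\lesssim h\eta_J+h^2\sqrt{e'}+\sqrt e\,\big(ce'+N\eta_J^2/M\big)^{1/2}+\zeta NM\eta_J\\&\lesssim\sqrt c\,e'+h\eta_J+h^3.\end{aligned}\tag{3.11}$$

To pass to $\bar w$, consider the circles of radii $2^{-j}\eta_J\ge h\eta_J/2$. On each circle and in each quadrant, choose the two angularly extreme points of $\mathcal P$, if there are any. This gives a set $\mathcal L\subset\mathcal P$ with $O(\Lambda)$ elements. Since $0\in\mathcal P$, every point of $\mathcal P$ of length at least $h\eta_J$ is a combination of two of them with coefficients in $[0,2]$. Hence
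$$\bar w\le2\sum_{\ell\in\mathcal L}(\ell\cdot a)^++h\eta_J|a|.$$
Combining this with (3.9), (3.11) and $e\le4\max_{t'}\|u_{t'}-u_s\|^2$, we get
$$e\le\tfrac14e+K\Lambda\big(\sqrt c\,e+h\eta_J+h^3\big)+K_h\varepsilon.$$
For small $c_0$, this is (3.8).

**Step 4. Sum over the pieces.** Put $\Sigma=\sum_Je(J)^{1/2}$. Choose a secant $\ell_J$ of each piece with $|\ell_J|=\eta_J$. A finite net of the unit circle supplies $O(1)$ times $r\in I$, none earlier than the end of the run, such that
$$|\ell|\lesssim\sum_r\int|q_r||\ell\cdot a|+h^2\|\ell\|_{\mathcal K},\qquad\forall\ell\in\mathbb R^2.$$
For each of them, Lemmas 3.4(iii) and 3.5 give
$$\sum_J\int|q_r||\ell_J\cdot a|\le\|q_r\|\Sigma+\int_{s_0}^r\!\int|u_rf|\lesssim\Sigma+1.$$
Thus $\sum\eta_J\lesssim1+\Sigma$. By (3.8),
$$\Sigma\lesssim\big(\Lambda hn_*(1+\Sigma)\big)^{1/2}+n_*\Lambda^{1/2}h^{3/2}+K_h\varepsilon(I)^{1/2}.$$
For small $h$, it follows that $\Sigma\lesssim h^{(1-\nu)/2}\Lambda^2+K_h\varepsilon(I)^{1/2}$. Adding the $O(\Lambda)$ runs and the separating steps, whose number depends only on $h$ and $\Theta$, proves (3.5). □

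**Theorem 3.7.** *Let $C$ be given by (1.1), with weights having directions in a closed porous set. Let $A$ be a superposition operator with $VI(C,A)\ne\emptyset$. Then every solution of (2.1), and every sequence generated by Algorithm 3.1, converges strongly to a point of $VI(C,A)$.*

*Proof.* By Corollary 3.3, it suffices to show that $u_t\to0$ in (3.3). Suppose not, and rescale so that $\|u_t\|$ decreases to $1$. Constants may now depend on the trajectory.

**Step 1. Prove that $|u_t|\rightharpoonup0$.** Since $\Phi(u_t)\to0$, the distance from $u_t(\omega)$ to the zero set of $\phi(\omega,\cdot)$ tends to $0$ in measure. Where this zero set lies on one side of $0$, one of $u_t^\pm$ therefore tends to $0$ in measure. There the claim follows from $u_t\rightharpoonup0$.

Now consider the set where the zero set contains $[-\delta,\delta]$, for some fixed $\delta>0$. There $\delta|f|\le uf$, so $u_t-S_t\cdot a$ converges in $L^1$. Then $S_t\cdot a$ converges weakly in a finite-dimensional space, hence in norm. So $u_t\to0$ in $L^1$ on this set. Letting $\delta\to0$ proves the claim.

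**Step 2. Find a direction in which $S$ varies slowly.** Let $\mathcal K_t$ be the symmetric convex hull of the unit disc and the secants of $[0,t]$. Put
$$\bar w_t=\max_{\mathcal K_t}\ell\cdot a,\qquad N_t(\ell)=\int|u_t||\ell\cdot a|.$$
Since $Bu_t=0$, Lemma 3.4(ii) gives
$$N_t(\ell)\lesssim e(I)^{1/2}+\varepsilon(I)\quad\text{for secants }\ell\text{ of }I\subset[0,t].\tag{3.12}$$
Hence $\int|u_t|\bar w_t\lesssim1$ by (3.4). On the other hand, $|u_t|\le|u_0|+\bar w_t$, so Step 1 gives $\max_{\mathcal K_t}N_t\gtrsim1$ for large $t$.

If the areas of $\mathcal K_s$ and $\mathcal K_t$ have bounded ratio, then $\mathcal K_t\subset K\mathcal K_s$, and so $W([s,t])$ is bounded. Lemma 3.6 then shows that $e([s,t])\to0$ as $s\to\infty$. In particular, the area is unbounded, since $u$ is not Cauchy.

Fix a large $M$. Choose $T_k$ so that $\mathcal K_{T_k}$ has $M^k$ times the area of $\mathcal K_0$, and put $I_k=[T_k,T_{k+1}]$. Then $E(I_k)\to0$.

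Temporarily use an inner product in which $\mathcal K_{T_k}$ lies between the discs of radii $1$ and $\sqrt2$. By (3.12) and the lower bound on $N_{T_{k+2}}$, all secants of $I_k\cup I_{k+1}$ lie within $o(1)$ of one line. Comparison of areas shows that the secants of $I_k$ have length $O(M)$, while $I_{k+1}$ has a secant of length $\gtrsim M^2$. The constants here are absolute.

For $\mathbf n\ne0$, put
$$d_k(\mathbf n)=\frac{\max\{|\ell\cdot\mathbf n|:\ell\text{ a secant of }I_k\}}{\max\{\ell\cdot\mathbf n:\ell\in\mathcal K_{T_k}\}}.$$
For large $M$ we obtain $d_k\le\frac14d_{k+1}(1+d_k)+o(1)$, uniformly in $\mathbf n$. Thus $d_{k+1}\le1$ implies $d_k\le\frac13d_{k+1}+o(1)$.

Choose a unit vector $\mathbf n_m$, in the original inner product, annihilating the line found for $k=m$. Then $d_m(\mathbf n_m)\to0$. Backward induction shows that $d_k(\mathbf n_m)\to0$ as $k\to\infty$, uniformly in $m\ge k$. A cluster point $\mathbf n$ of $\{\mathbf n_m\}$ therefore satisfies
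$$d_k(\mathbf n)\to0.\tag{3.13}$$

**Step 3. Choose coordinates.** Let $T\le T'$ and $\ell_y\in\mathcal K_T$. Let $y$ be the multiple of $\ell\mapsto\ell\cdot\mathbf n$ with $y(\ell_y)=1$, and suppose $|y|\lesssim1$ on $\mathcal K_{T'}$. Choose $0\neq\ell_\sigma\in\ker y$, and write
$$\ell=\sigma\ell_\sigma+y\ell_y,\qquad a_\sigma=\ell_\sigma\cdot a,\qquad a_y=\ell_y\cdot a,\qquad R_t=\max_{\mathcal K_t}|\sigma|.$$
Change signs so that $a_y\ge0$. From now on, $o(1)$ refers to $T\to\infty$. We consider the intervals $I_k$ that meet $[T,T']$, together with the preceding one.

On these intervals, $\mathcal K_t$ is comparable to the box $\{|\sigma|\le R_t,\ |y|\le1\}$. By (3.13), the secants of $I_k$ have $|y|=o(1)$. Since the area grows by the factor $M$, some secant $\lambda_k$ of $I_k$ has $|\sigma(\lambda_k)|\gtrsim R_{T_{k+1}}$. Applying (3.12) to $\lambda_{k-1}$ gives, on each $I_k$ meeting $[T,T']$,
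$$\int|u_t|a_y\lesssim1,\qquad R_t\int|u_t||a_\sigma|=o(1).\tag{3.14}$$
Since $|u_t|\le|u_0|+R_t|a_\sigma|+Ka_y$, Step 1 also gives
$$\int|u_t|a_y\gtrsim1.\tag{3.15}$$

If $S_t\cdot\mathbf n$ were bounded, we could take $\ell_y=\mathbf n$ and $T'=T\to\infty$. Then (3.15) would contradict Step 1.

We may therefore let $T'$ be the first time at which $|S_t\cdot\mathbf n|$ reaches a large level. Let $T$ be the first time at which $S_t\cdot\mathbf n$ equals half of $S_{T'}\cdot\mathbf n$, and take $\ell_y=S_T$. Then $y(S_T)=1$ and $y(S_{T'})=2$, and each is the largest value of $y(S_t)$ up to that time.

**Step 4. Sum the displacements.** Put $\hat I_k=I_{k-1}\cup I_k$ and $E_k=E(\hat I_k)$. We prove that
$$\sum_{I_k\cap[T,T']\ne\emptyset}E_k=o(1).\tag{3.16}$$
Write each secant of $\hat I_k$ as $\lambda\lambda_{k-1}+\delta\ell_y$, where $|\lambda|\lesssim1$. Let $\delta_k=o(1)$ be the maximum of $|\delta|$. For $r\in I_k$, Lemmas 3.4(ii) and 3.5 show that $q=q_r^{\hat I_k}$ satisfies
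$$\|q\|^2+\int|q||\lambda_{k-1}\cdot a|+\delta_k\Big|\int qa_y\Big|\lesssim E_k.\tag{3.17}$$
Consequently,
$$W(I_k)\le KE_k+\delta_k\Sigma_k,\qquad \Sigma_k:=\sup_{r\in I_k}\int|q_r^{\hat I_k}|a_y\lesssim1.$$
Call $k$ *exceptional* if $\delta_k\Sigma_k>\Gamma E_k$, where $\Gamma$ is a large constant.

Let $k'$ be exceptional, and choose $q$ attaining at least half of $\Sigma_{k'}$. By (3.17), $|\int qa_y|\le\Sigma_{k'}/4$. Scaling down $q^+$ or $q^-$ gives $q'\preceq q$ with
$$\int q'a_y=0,\qquad\int|q'|a_y\ge\Sigma_{k'}/4,\qquad R_{T_{k'}}\Big|\int q'a_\sigma\Big|\lesssim E_{k'}.$$
For $k<k'$ and any secant $\ell$ of $\hat I_k$, it follows that $|\int q'\ell\cdot a|\lesssim E_{k'}$. Lemma 3.4(ii) then gives $\int|q'||\ell\cdot a|\lesssim E_k+E_{k'}$. The vector $\delta_k\ell_y$ is a combination of two such secants with bounded coefficients, so
$$\delta_k\Sigma_{k'}\lesssim E_k+E_{k'}.$$

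If $k$ is also exceptional and $E_k,E_{k'}\in(2^{-j-1},2^{-j}]$, then $\Sigma_{k'}\le\Sigma_k/2$ for large $\Gamma$. Exceptional indices satisfy $E_k\le\Sigma_k\lesssim1$, so this dyadic range contains only $O(j)$ of them. Since $\max E_k=o(1)$, the exceptional terms in (3.16) sum to $o(1)$.

For every other $k$, Lemma 3.6 with small $\kappa$ gives $e(I_k)\le\frac18E_k+K\varepsilon(I_k)$. Finally, $E_k\le2e(I_{k-1})+2e(I_k)+\varepsilon(\hat I_k)$ and $\sum\varepsilon(I_k)=o(1)$. Summing proves (3.16).

**Step 5. Obtain a contradiction.** For $t=T,T'$, Lemma 3.4(iv) gives $u_t^-\le|u_0|+R_t|a_\sigma|$. Hence $\|u_t^-\|=o(1)$, by Step 1 and (3.14). However, (3.15) and $Bu_t=0$ give $\int u_t^-a_y\gtrsim1$.

Apply Lemma 3.4(ii) to $q=-u_{T'}^-$ and a secant of $[T,t]$. Using (3.14) for the $\sigma$-component, we obtain
$$y(S_t)\ge1-o(1),\qquad t\in[T,T'].$$

Fix a small $\delta>0$, and put $\rho=\rho_{[T,T']}$. For a large $K$ independent of $\delta$, let
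$$G=\{4\delta a_y\le u_T\le Ka_y,\quad R_T|a_\sigma|<\delta a_y,\quad\rho\le\delta a_y\}.$$
The bound $|u_T|\le|u_0|+R_T|a_\sigma|+O(1)a_y$, together with (3.14), Step 1, $\|u_T^-\|=o(1)$ and $\|\rho\|=o(1)$, shows that
$$\int_Gu_T^2\ge1-O(\delta)-o(1).$$
In particular, $\int_Ga_y^2\ge c$, with $c$ independent of $\delta$. On $G$, as long as $R_t|a_\sigma|\le\delta a_y$, Lemma 3.4(iv) gives
$$u_t\ge u_T+\big(y(S_t)-1-2\delta\big)a_y>\delta a_y.\tag{3.18}$$

Let $G_k\subset G$ be the set where $R_t|a_\sigma|$ first reaches $\delta a_y$ during $I_k\cap[T,T']$. On $G_k$ we have $w_{\hat I_k}\ge|\lambda_{k-1}\cdot a|\gtrsim\delta a_y$, and $u_r\ge\delta a_y$ at $r=\max\{T,T_k\}$. Lemma 3.5 yields $\int_{G_k}a_y^2\lesssim\delta^{-2}E_k$. By (3.16), removing all the $G_k$ changes the integrals of $a_y^2$ and $u_T^2$ by $o(1)$.

On the rest of $G$, (3.18) gives $u_{T'}\ge u_T+a_y/2$. Therefore
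$$\|u_{T'}\|^2\ge1+\tfrac c4-O(\delta)-o(1).$$
For small $\delta$, this contradicts $\|u_t\|\to1$. □

### 3.2. Failure of strong convergence

As in the examples of Baillon [6] and Hundal [7], we use a curve that turns slowly through an orthonormal sequence. Here the turning must be produced by a pointwise operator and two equations. The notation of Section 3.1 is no longer in force.

On a set $G$ where $a_1\ne0$, put $\theta=a_2/a_1$, $m(G)=\int_Ga_1^2$ and $\theta(G)=m(G)^{-1}\int_Ga_1a_2$. Suppose we are given sets $G_k$ for $k\ge k_0\ge3$. Write $\rho_k=m(G_k)^{1/2}$, $\theta_k=\theta(G_k)$, and
$$r^{(k)}(\varphi)=\frac{\rho_k\theta_k\cos\varphi+\rho_{k+1}\theta_{k+1}\sin\varphi}{\rho_k\cos\varphi+\rho_{k+1}\sin\varphi}.$$
For each $k$, divide $[0,\pi/2]$ into $2^k$ intervals of length at most $\pi2^{-k}$. List their left endpoints, in order of $k$ and then of size, as $\varphi_1,\varphi_2,\dots$. Let $k(j)$ be the value of $k$ belonging to $\varphi_j$, and put $r_j=r^{(k(j))}(\varphi_j)$.

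**Lemma 3.8.** *Suppose there are further sets $F_j$ such that all the $G_k$ and $F_j$ are disjoint, $0\le\theta\le1$ on them, and the following hold.*

(a) *$0<\theta_{k+1}\le\theta_k/2$, $\rho_{k+1}\le\rho_k/2$, and $\sum\rho_{k+1}/\rho_k<\infty$.*

(b) *$\theta(F_j)=r_j$, and $\sum_j\rho_{k(j)}m(F_j)^{-1/2}<\infty$.*

(c) *For $k=k(j)$, we have $\theta\le r_{j+1}$ on $F_i$ for $i>j+1$, $\theta\ge r_{j+1}$ on $G_i$ for $i<k$, and $\theta\le\theta_k$ on $G_i$ for $i>k+1$.*

(d) *$\sum_ko_k/(\rho_{k+1}\theta_k)<\infty$, where $o_k$ is the maximum of $m(G)^{1/2}\operatorname{osc}_G\theta$ over the sets $G_k,G_{k+1},F_j,F_{j+1}$ with $k(j)=k$.*

*Let $C=\ker B$. Then there is a superposition operator $A$ with $L=1$ and $0\in VI(C,A)$ that has the following property. For every choice of parameters in Algorithm 3.1, some $x_0=x_1$ generates a sequence with no strongly convergent subsequence.*

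*Proof.* Changing the signs of all functions on a fixed set preserves the class of superposition operators. We may thus assume $a_1>0$ on each $G_k$ and $a_1<0$ on each $F_j$. Define the orthonormal vectors
$$e_k=|a_1|1_{G_k}/\rho_k,\qquad f_j=|a_1|1_{F_j}/m(F_j)^{1/2}.$$
Throughout the proof, $k=k(j)$. Let $b_j=\cos\varphi_j\,e_k+\sin\varphi_j\,e_{k+1}$. The slope of $Bb_j$ is $r_j$, which decreases strictly with $j$. Put
$$P_1=b_1,\qquad P_{j+1}=\langle P_j,b_{j+1}\rangle b_{j+1},\qquad D_j=P_{j+1}-P_j.$$
The angles between consecutive $b_j$ are square summable, so $\|P_j\|\ge c_*>0$. Also $\sum_{k(j)=k}\|D_j\|\le\pi/2$. By (b), there are $\epsilon_j>0$ with $\sum\epsilon_j<\infty$ such that
$$X_j=P_j+\epsilon_jf_j\in C.$$

Define $\ell_j\in\mathbb R^2$ by $\ell_j\cdot Be_i=\langle D_j,e_i\rangle$ for $i=k,k+1$. Then $\ell_j\cdot BP_{j+1}=0$ and $\ell_j\cdot BP_j<0$. It follows that
$$\ell_j\cdot a=\gamma_ja_1(r_{j+1}-\theta)\ \text{ on the chosen sets},\qquad0<\gamma_j\le\frac{4\|D_j\|}{\rho_{k+1}\theta_k}.$$

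Put $\sigma_j=\gamma_j(r_j-r_{j+1})/\mu_j$. Choose the numbers $\mu_j>0$ recursively, decreasing so quickly that
$$\sigma_j\ge2^j(1+|\ell_j|)^2,\qquad\sigma_{j+1}\mu_j\ge|\ell_{j+1}|,\qquad\sigma_j\mu_{j+1}\le2^{-j}.$$
Let $g=0$ on each $G_i$, $g=\mu_i|a_1|$ on $F_i$, and $g=|a_1|+|a_2|$ elsewhere. Define
$$Ax=\min\{x,g\}.$$
Then $A0=0$, so $0\in VI(C,A)$.

Let $\Omega_j=F_j\cup F_{j+1}\cup\bigcup_{i\ge k}G_i$. Put $\eta_j=\sigma_jg-\ell_j\cdot a$ outside $\Omega_j$, and $\eta_j=0$ on $\Omega_j$. By (c) and the choice of the $\mu_j$, we have $\eta_j\ge0$. Define $R_j$ by
$$X_{j+1}-X_j=\ell_j\cdot a-\sigma_jg+\eta_j+R_j.$$
If $\theta$ is replaced by its mean on each set, then $\ell_j\cdot a$ equals $D_j$ on $G_k\cup G_{k+1}$, equals $\sigma_jg$ on $F_j$, and vanishes on $F_{j+1}$. Consequently,
$$\|R_j\|\lesssim\epsilon_j+\epsilon_{j+1}+2^{-j}+\gamma_jo_k+\gamma_j\theta_k\rho_{k+2}.$$
This is summable by (a) and (d).

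Let $X(t)$ move linearly from $X_j$ to $X_{j+1}$ in time $\sigma_j$. On that interval put
$$Z=g-\eta_j/\sigma_j,\qquad Y=X+Z,\qquad V=\ell_j\cdot a/\sigma_j-Z,\qquad R=R_j/\sigma_j.$$
Since $X\ge0$ and $X\eta_j=0$, we have $AY=Z$. Thus $\dot X=V+R$ and $-V\in AY+N_C(X)$. Moreover, $\|V\|+\|Z\|\lesssim(1+|\ell_j|)/\sigma_j$. Hence
$$\int_0^\infty\big(\|V\|^2+\|X-Y\|^2+\|R\|\big)dt<\infty,\qquad\|X(t)\|\ge c_*,\qquad X(t)\rightharpoonup0.$$

Start Algorithm 3.1 at $x_0=x_1=X(T)$. Lemma 3.2 with the zero curve bounds $\sup\|x_n\|$ independently of $T$. The same lemma with $X(T+\cdot)$ gives $\|x_n-X(T+t_n)\|\le c_*/4$ for all $n$, once $T$ is large. A strong cluster point would then have norm at least $3c_*/4$ and at most $c_*/4$, which is impossible. □

**Theorem 3.9.** *The conclusion of Lemma 3.8 holds in each of the following cases.*

(i) *For some weights with directions in $\Theta$, whenever $\Theta$ is closed and not porous.*

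(ii) *For all $C^1$ weights such that $a_1a_2'-a_2a_1'\not\equiv0$.*

*Proof.* An invertible linear change of $(a_1,a_2)$ does not alter $\ker B$. We also note that
$$\Big|\frac{dr^{(k)}}{d\varphi}\Big|\ge\frac{\theta_k\rho_{k+1}}{4\rho_k},\qquad0\le\theta_k-r^{(k)}(\varphi)\le\frac{\theta_k\rho_{k+1}}{\rho_k}\tan\varphi\tag{3.19}$$
under condition (a).

(i) There are arcs in which the gaps of $\Theta$ have relative length tending to zero. Passing to subarcs and a subsequence, we may assume they shrink to a line from one side. Choose coordinates in which this line has slope $0$. We obtain intervals of slopes $J_k\subset(0,1)$ such that
$$|J_k|\le\inf J_k,\qquad\sup J_{k+1}\le\tfrac12\inf J_k,$$
and every subinterval of $J_k$ of length $64^{-k}|J_k|$ meets $\Theta$.

Choose $\theta_k\in\Theta$ in the right quarter of $J_k$, and set $\rho_{k+1}/\rho_k=8^{-k}|J_k|/\theta_k$. By (3.19), each angle $i\pi2^{-k-1}$ with $0<i<2^k$ can be moved by at most $2^{-k-1}$ so that its image under $r^{(k)}$ lies in $\Theta$. Use these angles as division points.

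Take disjoint intervals $G_k,F_j$ in $[0,2\pi]$. Let $a$ be constant on each, with slopes $\theta_k,r_j$ and with $m(G_k)=\rho_k^2$, $m(F_j)=\rho_{k(j)}$. Let $a=0$ elsewhere. Since $\sum2^k\rho_k^{1/2}<\infty$, the weights are in $H$ and (b) holds. Conditions (a), (c) and (d) are immediate.

(ii) After a linear change, there is an interval on which $a_1$ is bounded away from zero and $\theta$ is a $C^1$ diffeomorphism onto some $[0,\theta_*]$. For large $k$, take $\theta_k=2^{-k}$, $\rho_k=2^{-k^2}$, and equally spaced angles.

Choose $G_k$ to be an interval with $\theta(G_k)=\theta_k$ and $m(G_k)=\rho_k^2$. Choose $F_j$ to be an interval with $\theta(F_j)=r_j$ and $m(F_j)=\rho_{k(j)}^{3/2}$. When $\varphi_j=0$, this interval contains $G_{k(j)}$; remove that set, which leaves the mean unchanged.

By (3.19), consecutive $r_j$ differ by at least $2^{-O(k)}$. For large $k_0$, the sets are therefore disjoint and (c) holds. Finally, $\sum2^k\rho_k^{1/4}<\infty$ and $o_k\lesssim\rho_k^{9/4}$, which give (b) and (d). □

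## 4. Examples

**Example 4.1.** In [1, Example 4.5], the solution of (2.1) is $X(t)=e^{-t/2}X(0)^+-X(0)^-$. It remains in $C$ because the weight $\omega^2+1$ is positive. By Corollary 3.3, Algorithm 3.1 converges strongly on that example, so the hybrid step is unnecessary there.

**Example 4.2.** For the single equation $\int(\omega^2+1)x=b$, Theorem 3.7 applies with $a_2=0$. Strong convergence holds for every superposition operator for which the problem is solvable.

Now impose the two equations $\int x=\int(\omega^2+1)x=0$. By Theorem 3.9(ii), strong convergence fails for some operator. At each $\omega$, this operator is the projection onto a half-line, just like $\max\{0,x\}$.

**Example 4.3.** Theorem 3.7 applies if the slopes $a_2/a_1$ take finitely many values, lie in $\{2^{-n}\}$, or lie in the middle-thirds Cantor set. The countable set $\{0\}\cup\{1/n\}$ is not porous, because its gaps in $[1/(2n),1/n]$ have relative length $O(1/n)$. It therefore carries a counterexample.

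**Example 4.4.** Theorem 3.7 also holds for $x_{n+1}=P_C(x_n-\tau Ax_n)$ with $0<\tau<2/L$. This sequence is bounded and has square-summable increments. Since $C$ is affine, (3.2) holds from $x_1\in C$ onward with $\xi_n=y_n=x_n$, and the proof of Corollary 3.3 applies.

The choice $Ax=\min\{x,0\}$, $\tau=1$ gives alternating projections. In $L^2[0,2\pi]$, this recovers norm convergence for one equation [8] and for two disjointly supported weights [10].

## 5. Conclusion

For $U=I$ and two integral equations, porosity characterizes the closed sets of directions that guarantee strong convergence of the inertial Tseng algorithm for all monotone Lipschitz superposition operators. The criterion concerns sets of directions. For an individual pair of weights with a nonporous set of directions, failure has been proved only under the hypotheses of Lemma 3.8, which cover $C^1$ weights whose Wronskian is not identically zero. We have not obtained a criterion for three or more equations or for a nontrivial mapping $U$.
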